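# A nearly tight lower bound, in terms of the rank, for column-wise interior point methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel function enters a primal-dual interior point method only through quantities that are computed one column at a time and then aggregated. We prove a lower bound for all finite-precision methods with this property. Fix $\eta>0$ and $C\ge2$. For all large $m$ and all $0<\epsilon\le 1$, we construct linear optimization problems with $m$ equality constraints, $n=m^{O(1)}$ variables and an exactly centered starting point; the exponent depends on $\eta$ and $C$. Every randomized method that extracts at most $m^C$ bits from each sweep over the columns needs, in the worst case,
$$m^{-\eta}\min\{m,\ \sqrt m\,\log(n/\epsilon)\}$$
sweeps to estimate their optimal value within $\epsilon$. No complexity hypothesis is used, and nothing is assumed about the barrier, direction, step size or neighborhood. Up to $m^\eta$ and logarithmic factors, the bound matches the iteration counts of Lee and Sidford and of Clarkson. A similar bound holds for algorithms that query a self-concordant barrier in finite precision.

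## 1. Introduction

We consider the linear optimization (LO) problem in standard form and its dual,
$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$
where $A\in\mathbb R^{m\times n}$ has rank $m$ and columns $A_1,\dots,A_n$. If both problems are strictly feasible, then for each $\mu>0$ exactly one feasible triple, the $\mu$-center, satisfies $xs=\mu e$.

An interior point method (IPM) based on a kernel function $\psi$ puts $v=\sqrt{xs/\mu}$ and measures the distance to the $\mu$-center by $\Psi(v)=\sum_i\psi(v_i)$. It moves along the solution of
$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=-\mu v\,\psi'(v).\tag{1}$$

For large updates of $\mu$, the logarithmic kernel gives $O(n\log(n/\epsilon))$ iterations. Peng, Roos and Terlaky [19] lowered this to $O(\sqrt n\log n\log(n/\epsilon))$, and Bai, El Ghami and Roos [5] gave a common analysis of many kernels. Guerdouh, Chikouche and Touil [9] reached the same bound with a barrier term proportional to $\coth^p t$ and $p=\log n$. In their tests the iteration counts hardly grow with the dimension. One may therefore hope that a better kernel, or some freer rule of the same kind, has a bound far below a square root.

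To treat all such rules at once, eliminate $\Delta x$ and $\Delta s$ from (1):
$$\Big(\sum_{i=1}^n\frac{x_i}{s_i}A_iA_i^T\Big)\Delta y=\sum_{i=1}^n\frac{\mu v_i\psi'(v_i)}{s_i}A_i.\tag{2}$$
Whatever $\psi$ is, the columns interact only through $O(m^2)$ sums. We call a method *column-wise* if it works by sweeps over the columns and extracts at most $m^C$ bits from each sweep. It may be randomized, keep unlimited information at each column, and compute without limit between sweeps.

The best known iteration counts of this kind, in terms of $m$, are $\tilde O(\sqrt m\log(n/\epsilon))$ for the weighted IPM of Lee and Sidford [13] and $O(m\log n)$ for Clarkson's algorithm [7]. Versions that work by sweeps appear in [15] and [4]. We prove that the smaller of the two is nearly optimal. For fixed $\eta$ and $C$, every column-wise method needs $m^{-\eta}\min\{m,\sqrt m\log(n/\epsilon)\}$ sweeps on some problem in which $n$ is a sufficiently large polynomial in $m$ (Theorem 3.2 and Corollary 4.1).

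Earlier lower bounds for IPMs restrict the trajectory. Todd and Ye [21] proved an $\Omega(n^{1/3})$ bound for a class of long-step primal-dual algorithms. The bounds of [1, 2, 8] apply to methods that stay near a central path. The parallel lower bounds of [6, 16] allow any trajectory, but they concern local oracles for a nonsmooth function, whereas (2) involves every constraint.

For streaming LO, the lower bound of [4] is in fixed dimension and gives at most logarithmically many passes. The polynomial pass bounds of [3] for minimum cuts use exponentially large weights and subquadratic memory, which cannot hold (2). We know of no earlier bound for general column-wise methods that grows as a power of $m$ at inverse-polynomial accuracy.

Our proof reduces from pointer chasing [18, 22]. It uses polynomial hashing as in the superimposed codes of Kautz and Singleton [12]. Spreading a codeword over later times, at several scales, resembles the tree code of Evans, Klugerman and Schulman (see [20]). Kalai, Raz and Regev [11] used local consistency constraints to obtain hardness of approximation for LO. Our contribution is a system with only slightly more than $H^2$ rows that follows $EH$ pointers, for any $E\le H$, and loses only $O(E\log H)$ bits of accuracy.

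Throughout, $e$ is the all-one vector, operations on vectors are componentwise, and $u_+=\max\{u,0\}$. We write $[j]=\{1,\dots,j\}$, $\mathbb F_q$ for the field with $q$ elements, and $\mathrm{TV}$ for total variation distance. Logarithms are natural, and $\tilde O$ hides powers of $\log n$.

Section 2 constructs the problems and defines the class of algorithms. Section 3 proves the lower bound. Section 4 draws the consequences for IPMs, and Section 5 concludes.

## 2. The new family of problems and its properties

Fix integers $h,k\ge1$ and $r\ge2$, put $K=(h+1)k$, and let $q\ge4rK^{h+1}$ be a prime. Let
$$H=r^h,\qquad 1\le E\le H,\qquad T=EH,\qquad M=q^k,\qquad N=q^{h+2},$$
with $E$ an integer.

The $M$ elements of $\mathcal P=\mathbb F_q^k$ are called *pointers*. We fix $a_0\in\mathcal P$ and declare $\lfloor M/2\rfloor$ pointers *accepting*. Functions $f_1,\dots,f_T:\mathcal P\to\mathcal P$, called *tables*, define a *path* by $a_j=f_j(a_{j-1})$. The path is *accepted* if $a_T$ is accepting.

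A flow formulation of the path would need about $TM$ rows. We conserve only hashed values of the flow, so mass can leak from the true path whenever a wrong state has the same hash value. Checkpoints will make such coincidences rare.

### 2.1. Some technical lemmas

**Blocks.** Divide the times $0,\dots,T-1$ into the *epochs* $\{tH,\dots,(t+1)H-1\}$, $0\le t<E$. These are the *blocks* of depth $0$. Each block of depth $d<h$ is divided into $r$ consecutive *children* of equal length, numbered $0,\dots,r-1$. Blocks of depth $h$ are single times. Let $j(I)$ be the first time of a block $I$.

The *checkpoints* of a time $j$ form the set $\mathcal C_j=\{j(I):I\ni j\}$. It contains $j$ and has at most $h+1$ elements. Since two blocks are nested or disjoint,
$$\mathcal C_{j(I)}\subseteq\mathcal C_j\quad(j\in I),\qquad \mathcal C_j\setminus\{j\}\subseteq\mathcal C_{j-1}\quad(j\ge1).\tag{3}$$

**States.** A *state* at time $j$ is a map $\sigma:\mathcal C_j\to\mathcal P$, and $\Sigma_j$ is the set of these maps. The *true state* is $\sigma_j^*=(a_i)_{i\in\mathcal C_j}$, and all other states are *wrong*.

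By (3), a state at a time $j\in I$ has a restriction $\sigma|I\in\Sigma_{j(I)}$. Also by (3), we can define $F_j:\Sigma_{j-1}\to\Sigma_j$ by keeping the values on $\mathcal C_j\setminus\{j\}$ and assigning $f_j(\sigma(j-1))$ to $j$. Both operations send true states to true states.

Let $P_\sigma$ be the polynomial over $\mathbb F_q$ whose coefficients, starting from the constant term, are the coordinates of the pointers of $\sigma$, latest checkpoint first.

**Labels.** The label $\Lambda_I(\sigma)$ of an epoch $I$ is empty. If $J$ is child number $i$ of $I$, and $\sigma$ is a state at any time in $I$, put
$$\Lambda_J(\sigma)=\big(\Lambda_I(\sigma),\,P_{\sigma|I}(i)\big).\tag{4}$$
By induction, $\Lambda_J(\sigma)$ depends only on $\sigma|I$.

**Links.** A *link* consists of two times $j^-,j^+$ and two maps $\gamma^-,\gamma^+$, defined on $\Sigma_{j^-}$ and $\Sigma_{j^+}$, with values in a common set $\mathbb F_q^d$, $d\le h+1$. We use two kinds.

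- For $1\le j<T$ and $z\in\mathbb F_q$, the *step link* has
$$j^-=j-1,\quad j^+=j,\quad \gamma^+(\sigma)=\big(\Lambda_{\{j\}}(\sigma),P_\sigma(z)\big),\quad \gamma^-=\gamma^+\circ F_j.$$
- For each block $I$ and each child $J$ of $I$, the *label link* has
$$j^-=j(J),\quad j^+=j(I),\quad \gamma^-=\Lambda_J,\quad\gamma^+=\Lambda_J.$$

We call $j^+$ the *time* of the link, and the link belongs to the epoch containing $j^+$. Two step links have the same *type* if they have the same $z$ and their times differ by a multiple of $H$. Two label links have the same type if their blocks $J$ are translates by a multiple of $H$.

**Lemma 2.1.**

1. If $\sigma,\sigma'\in\Sigma_j$ are distinct, then $P_\sigma$ and $P_{\sigma'}$ agree at fewer than $K$ points.
2. Every link satisfies $\gamma^-(\sigma^*_{j^-})=\gamma^+(\sigma^*_{j^+})$. We call this its *true value*.
3. At most $2q$ links have a given time, and there are at most $2qH$ types.
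4. The true value of a link of time $j$ depends only on $a_0,\dots,a_j$. If $j\ge1$ and $a_0,\dots,a_{j-1}$ are fixed, it equals any given value for at most $M/q$ choices of $a_j$.

*Proof.* The polynomials in item 1 are distinct and have degree less than $K$. Item 2 holds because $F_j$ and restriction preserve true states. A time has at most $q$ step links and at most $hr\le q$ label links, which gives item 3.

For item 4, the true value is a function of $\sigma_j^*$, and its last coordinate is $P_{\sigma_j^*}(z)$ for some $z$. The constant term of this polynomial is the first coordinate of $a_j$. Hence $P_{\sigma_j^*}(z)$ is uniform when $a_j$ is uniform. ∎

Links of the same type will share their rows. To arrange this, each link $\ell$ receives an injection $\iota_\ell$ from its value set into the set $[N]$ of *addresses*. The image of its true value is its *true address*. A path is *separated* if distinct links of the same type always have distinct true addresses.

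**Lemma 2.2.** Suppose that $T\exp(4-q/2)\le1/100$. There are injections $\iota_\ell$ and a distribution $\mathcal D$ of $(a_1,\dots,a_T)$ such that:

1. given $a_0,\dots,a_{j-1}$, each value of $a_j$ has probability at most $2/M$;
2. $a_T$ is uniform and independent of the earlier pointers;
3. the path is separated with probability at least $0.99$.

*Proof.* For given injections, generate the path in order. At a time $1\le j<T$, call a pointer *blocked* if choosing it as $a_j$ gives some link of time $j$ the true address of an earlier link of the same type. If at most half of the pointers are blocked, choose $a_j$ uniformly among the others. Otherwise declare a failure and choose $a_j$ uniformly in $\mathcal P$. Finally choose $a_T$ uniformly. Items 1 and 2 hold, and a path without failures is separated.

Now take the injections independent and uniformly random, and condition on everything generated before time $j$. The injections of the links of time $j$ have not yet been used. For such a link $\ell$, the earlier links of its type occupy at most $E\le q^h=N/q^2$ addresses.

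Let $\chi_{\ell,u}$ indicate that $\iota_\ell(u)$ is occupied. For a fixed $\ell$, any $i$ distinct indicators all equal $1$ with probability at most $q^{-2i}$. Let $\rho_{\ell,u}\le1/q$ be the fraction of choices of $a_j$ that give $\ell$ the true value $u$. The fraction $\phi$ of blocked pointers is at most $\sum_{\ell,u}\rho_{\ell,u}\chi_{\ell,u}$. Using $\exp(x)\le1+2x$ on $[0,1]$ and expanding the product, we get
$$\mathbb E\exp(q\phi)\le\mathbb E\prod_{\ell,u}(1+2q\rho_{\ell,u}\chi_{\ell,u})\le\prod_{\ell,u}\Big(1+\frac{2\rho_{\ell,u}}q\Big)\le\exp(4),$$
because there are at most $2q$ links.

By Markov's inequality, a failure at time $j$ has probability at most $\exp(4-q/2)$. Summing over $j$ and averaging over the injections gives a choice for which item 3 holds. ∎

We fix these injections from now on. They do not depend on the tables.

### 2.2. Stability of the new system

Introduce a variable $\lambda_j(\sigma)\ge0$ for each time $j$ and each $\sigma\in\Sigma_j$. For a link $\ell$ and an address $w$, let
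$$\Phi^\pm_\ell(w)=\sum_{\sigma\in\Sigma_{j^\pm}:\ \iota_\ell(\gamma^\pm(\sigma))=w}\lambda_{j^\pm}(\sigma).$$
For a given type, let $\ell_t$ be its link in epoch $t$. There are no step links of time $0$, and the corresponding terms below are omitted. With $\kappa=1/(6H)$, our system is
$$\sum_{\sigma\in\Sigma_j}\lambda_j(\sigma)\le1\qquad(0\le j<T),\tag{5}$$
$$-\lambda_0(\sigma_0^*)\le-1,\tag{6}$$
$$\sum_{\sigma:\ f_T(\sigma(T-1))\text{ not accepting}}\lambda_{T-1}(\sigma)\le0,\tag{7}$$
and, for each type and each address $w$,
$$\sum_t\kappa^t\big(\Phi^-_{\ell_t}(w)-\Phi^+_{\ell_t}(w)\big)\le0,\tag{8}$$
$$\sum_t\Phi^+_{\ell_t}(w)\le1.\tag{9}$$

We write this as $G\lambda\le g$. The number of rows is at most $T+2+4qHN\le5q^{2h+3}$. The entries of $G$ lie in $[-1,1]$ and are integer multiples of $\kappa^{E-1}$. The entries of $g$ lie in $\{-1,0,1\}$ and do not depend on the tables. The column of $\lambda_j(\sigma)$ depends on no table other than $f_{j+1}$.

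**Lemma 2.3.** If the path is separated and accepted, the system has a nonnegative solution with $e^T\lambda=T$ in which every slack is $0$ or $1$.

*Proof.* Put $\lambda_j(\sigma_j^*)=1$ and all other variables equal to $0$. Rows (5)–(7) hold with equality, and so does (8) by Lemma 2.1. Since the path is separated, the left side of (9) is $0$ or $1$. ∎

In the next two lemmas the path is separated, $\delta\ge0$, and $\lambda\ge0$ satisfies $G\lambda\le g+\delta e$. Write $\lambda_j^*=\lambda_j(\sigma_j^*)$ and put
$$u_t=\max_{j\text{ in epoch }t}(1+\delta-\lambda_j^*),\qquad \omega_t=\kappa^{-t}\Big(\delta+\sum_{0\le t'<t}\kappa^{t'}u_{t'}\Big),\qquad \zeta_t=\kappa u_t+\omega_t.$$
By (5), $u_t\ge0$, and the wrong states at any time of epoch $t$ have total mass at most $u_t$.

We first show that later epochs hardly disturb an earlier one, however large their own errors are.

**Lemma 2.4.** If a link $\ell$ of epoch $t$ has true address $w$, then $\Phi^-_\ell(w)\le\Phi^+_\ell(w)+\zeta_t$.

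*Proof.* For $t'<t$, the address $w$ is not the true address of $\ell_{t'}$. So only wrong states contribute to $\Phi^+_{\ell_{t'}}(w)$, which is therefore at most $u_{t'}$. The true state does contribute to $\Phi^+_{\ell_t}(w)$, so (9) gives
$$\sum_{t'>t}\Phi^+_{\ell_{t'}}(w)\le1+\delta-\Phi^+_{\ell_t}(w)\le u_t.$$
In (8), discard the nonnegative terms $\Phi^-_{\ell_{t'}}(w)$ with $t'\ne t$. We obtain
$$\kappa^t\big(\Phi^-_\ell(w)-\Phi^+_\ell(w)\big)\le\delta+\sum_{t'<t}\kappa^{t'}u_{t'}+\kappa^{t+1}u_t.$$
Dividing by $\kappa^t$ proves the lemma. ∎

The next lemma is the main estimate. It says that the $H$ steps of an epoch amplify the error only by a factor $O(H)$.

**Lemma 2.5.** For every epoch $t$, we have $u_t\le5H\omega_t$.

*Proof.* Let $D=\sum(\lambda^*_{j-1}-\lambda_j^*)_+$, where the sum is over the times $j\ge1$ of epoch $t$. Put $u_{-1}=2\delta$. Telescoping, and using (6) when $t=0$, gives
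$$u_t\le u_{t-1}+D.\tag{10}$$

For a block $I$ of this epoch, let $W_I$ be the mass of the wrong states at time $j(I)$ whose label $\Lambda_I$ equals that of the true state. Let $V_d$ be the sum of $W_I$ over the blocks of depth $d$ in the epoch. Then $V_0\le u_t$.

*Step links.* Apply Lemma 2.4 to the step link $(j,z)$. Its left side is at least $\lambda^*_{j-1}$. A wrong state contributes to the right side only if it is counted in $W_{\{j\}}$, and then for fewer than $K$ values of $z$. Averaging over $z\in\mathbb F_q$ gives
$$\lambda^*_{j-1}\le\lambda_j^*+\frac KqW_{\{j\}}+\zeta_t.$$
Summing over the epoch, we find
$$D\le\frac KqV_h+H\zeta_t.\tag{11}$$

*Label links.* Let $J$ be child number $i$ of $I$. Let $W_{I,i}$ be the part of $W_I$ carried by states $\sigma$ with $P_\sigma(i)=P_{\sigma^*_{j(I)}}(i)$. By (4), Lemma 2.4 for this label link reads
$$\lambda^*_{j(J)}+W_J\le\lambda^*_{j(I)}+W_{I,i}+\zeta_t.$$
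The numbers $0,\dots,r-1$ are distinct in $\mathbb F_q$, so Lemma 2.1 gives $\sum_iW_{I,i}\le KW_I$. Moreover, $\lambda^*_{j(I)}-\lambda^*_{j(J)}$ is at most the part of $D$ coming from times in $I$. Summing over all children of all blocks of depth $d$ yields
$$V_{d+1}\le KV_d+rD+H\zeta_t.$$
Since $K\ge2$, it follows that
$$V_h\le K^h(u_t+rD+H\zeta_t).\tag{12}$$

*Conclusion.* Insert (12) into (11). As $K^{h+1}/q\le1/(4r)$ and $r\ge2$,
$$D\le\tfrac18u_t+\tfrac14D+\tfrac98H\zeta_t.$$
Therefore
$$D\le\tfrac16u_t+\tfrac32H\zeta_t=\tfrac5{12}u_t+\tfrac32H\omega_t.$$
With (10), this gives $u_t\le2u_{t-1}+3H\omega_t$. Finally $u_{t-1}\le2\omega_t$ and $H\ge2$, so $u_t\le5H\omega_t$. ∎

**Theorem 2.6.** Suppose that the path is separated and not accepted. If $\lambda\ge0$, $\delta\ge0$ and $G\lambda\le g+\delta e$, then $\delta>(6H)^{-2E}$.

*Proof.* We have $\omega_0=\delta$, and Lemma 2.5 gives $\omega_{t+1}=(\omega_t+u_t)/\kappa\le(6H)^2\omega_t$. By (7), $\lambda^*_{T-1}\le\delta$. Hence
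$$1\le u_{E-1}\le5H(6H)^{2E-2}\delta.\qquad∎$$

### 2.3. The standard form

Let $m\ge5q^{2h+3}+1$, and add rows $0\le1$ until $G$ has $m-1$ rows. Put $\Gamma=8(6H)^2$ and $U=2m\Gamma$. Collect $\lambda$, a slack vector $\lambda'$ and one further variable in a vector $\bar x\in\mathbb R^{n-1}$. Write the $m$ equations
$$G\lambda+\lambda'=\Gamma g,\qquad e^T\bar x=U$$
as $\bar A\bar x=b$. With one more variable $\xi$, our problem $(P)$ is given by
$$x=(\bar x,\xi),\qquad A=[\,\bar A\ \ \ b-\bar Ae\,],\qquad c=e.\tag{13}$$

The columns of $\lambda'$ and of the further variable show that $A$ has rank $m$. Since $Ae=b$, the point $(x,y,s)=(e,0,e)$ is exactly the $\mu$-center for $\mu=1$. The vectors $b$ and $c$ do not depend on the tables.

**Corollary 2.7.** Let $n\ge2U$ and let the path be separated. If it is accepted, the optimal value of (13) is $U$. Otherwise the optimal value exceeds $U+2(6H)^{2-2E}$.

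*Proof.* By the last equation, every feasible point has $c^Tx=U+(n-U)\xi$. In the accepted case, multiply the solution of Lemma 2.3 and its slacks by $\Gamma$. Their sum is at most $\Gamma(T+m)\le U$, so they extend to a feasible point with $\xi=0$.

In the other case, every feasible point satisfies
$$G\lambda\le\Gamma g+\xi(Ge+e-\Gamma g)\le\Gamma g+2n\xi e.$$
Theorem 2.6, applied to $\lambda/\Gamma$, gives $2n\xi>\Gamma(6H)^{-2E}$. Thus $(n-U)\xi\ge n\xi/2>2(6H)^{2-2E}$. The optimum is attained, so the inequality is strict for the optimal value too. ∎

After multiplying the equations by $(6H)^{E-1}$, all data are integers of absolute value at most $2n(6H)^{E-1}$.

### 2.4. The class of algorithms

We now make the notion of a column-wise method precise. All functions in Algorithm 1 are arbitrary, and only the register is limited in size.

**Algorithm 1: Generic column-wise method**

```
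Input
   a public log containing m, n, b, c, ε and random bits;
   for each i, a private record containing i and the column A_i.
repeat (sweep)
   initialize a register of m^C bits from the log;
   for i = 1, ..., n do
      update the register and record i, using only
      the register, record i and the log;
   append the register to the log;
until the log satisfies the stopping rule
Output a number computed from the log.
```

We prove the lower bound in a stronger model. In a *two-party method*, party 1 knows an initial segment of the columns and party 2 knows the rest. Both know $b$ and $c$, share random bits and have unlimited computing power. In each *round*, party 1 sends $m^C$ bits and party 2 replies with $m^C$ bits. At the end one party outputs a number.

One round simulates one sweep. Party 1 processes its columns and sends the register, and party 2 finishes the sweep and returns the register.

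## 3. Complexity analysis

### 3.1. Following a path with few messages

The classical bounds for pointer chasing [18, 22] concern uniformly random tables. We need paths drawn from $\mathcal D$, so we give a proof.

Draw $a=(a_1,\dots,a_T)$ from $\mathcal D$, and draw all table entries independently and uniformly. For $S\subseteq[T]$, let $Q_S$ be the experiment in which we then overwrite $f_j(a_{j-1})$ by $a_j$ for each $j\in S$. In $Q_{[T]}$ the path of the tables is $a$. Party 1 holds the tables of odd index and party 2 those of even index.

**Lemma 3.1.** Consider a deterministic protocol with $T-1$ alternating messages of fixed lengths, beginning with party 1, and with $B$ bits in total. In $Q_{[T]}$, any function of the messages decides whether the path is accepted with probability at most
$$\frac12+\frac1M+6T^2\sqrt{B/M}.$$

*Proof.* Let $\Pi$ be the list of messages and $\Pi_i$ its first $i$ messages. Distances between experiments refer to the law of $(a,\Pi)$ unless stated otherwise. Put $\beta=3\sqrt{B/M}$.

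*Step 1. If $j\ge2$ and $S\subseteq[j-2]$, then $\mathrm{TV}(Q_S,Q_{S\cup\{j\}})\le\beta$.*

Condition on $a_1,\dots,a_{j-2}$. In $Q_S$ the tables are then independent of the remaining pointers. Let $d(u,u')$ be the distance, in this experiment, between the law of $\Pi$ and its law given $f_j(u)=u'$. The distance to be bounded is the mean of $d(a_{j-1},a_j)$, and each value of this pair has probability at most $4/M^2$.

The entries $f_j(u)$ are independent, so their mutual informations with $\Pi$ satisfy $\sum_u\mathrm I(f_j(u);\Pi)\le B\log2$. The inequalities of Pinsker and Jensen give
$$\frac4{M^2}\sum_{u,u'}d(u,u')\le4\Big(\frac1{2M}\sum_u\mathrm I(f_j(u);\Pi)\Big)^{1/2}\le\beta.$$

*Step 2. If $i\ge1$ and $S'\subseteq\{i+1,\dots,T\}$, then $\mathrm{TV}(Q_{[i-1]},Q_{[i-1]\cup S'})\le T\beta$.*

Given $a$, the inputs of the two parties are independent. The inputs producing a given list $\pi$ of messages form a product set. Hence
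$$Q_S(a,\pi)=\mathcal D(a)\,X_S(a,\pi)\,Y_S(a,\pi),\tag{14}$$
where $X_S$ depends only on the odd elements of $S$, and $Y_S$ only on the even ones. The same factorization holds for each $\Pi_i$.

Add the odd elements of $S'$ to $[i-1]$ in increasing order. Step 1 applies each time, so the law moves by at most $\beta$ per element. The same is true if we add the even elements to $[i-1]$ instead. The claim follows from (14) and the inequality
$$(XY-X'Y')_+\le(X-X')_+Y+X(Y-Y')_+$$
for nonnegative numbers.

*Step 3. Induction on the messages.*

For $0\le i<T$, let $\Delta_i$ be the distance between the laws of $(a,\Pi_i)$ in $Q_{[T]}$ and in $Q_{[T]\setminus\{i+1\}}$. Clearly $\Delta_0=0$.

Let $i\ge1$. The sender of message $i$ holds $f_i$ and does not hold $f_{i+1}$. By (14), the law of this message given $(a,\Pi_{i-1})$ is the same in both experiments. So $\Delta_i$ is also the distance between the two laws of $(a,\Pi_{i-1})$.

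In the factorizations of these two laws, let $Z$ and $Z'$ be the respective factors of the party holding $f_{i+1}$. Define a function of $(a,\Pi_{i-1})$ with values in $[0,1]$ by $\varphi=(1-Z'/Z)_+$, and $\varphi=0$ where $Z=0$. The mean of $\varphi$ in $Q_{[T]}$ is $\Delta_i$.

Removing $i$ from both sets changes neither $Z$ nor $Z'$. Therefore the mean of $\varphi$ in $Q_{[T]\setminus\{i\}}$ is the distance between the laws of $(a,\Pi_{i-1})$ in $Q_{[T]\setminus\{i\}}$ and $Q_{[T]\setminus\{i,i+1\}}$. By Step 2, both experiments are within $T\beta$ of $Q_{[i-1]}$, so this mean is at most $2T\beta$.

The two means of $\varphi$ differ by at most $\Delta_{i-1}$. Thus $\Delta_i\le\Delta_{i-1}+2T\beta$, and $\Delta_{T-1}\le2T^2\beta$.

Finally, in $Q_{[T-1]}$ the pointer $a_T$ is uniform and independent of $\Pi$. There, any guess of whether $a_T$ is accepting succeeds with probability at most $1/2+1/M$. Adding $\Delta_{T-1}$ proves the lemma. ∎

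### 3.2. The iteration lower bound

We can now prove the main result.

**Theorem 3.2.** For every $\eta>0$ and every integer $C\ge2$, there are constants $C'$ and $m_0$ with the following property. For all $m\ge m_0$ and $0<\epsilon\le1$, there are an integer $n\le m^{C'}$, a family of problems $(P)$ of size $m\times n$, and a division of the columns between two parties such that:

1. $A$ has rank $m$, and the data are integers with $O(\log(n/\epsilon))$ bits;
2. $(x,y,s)=(e,0,e)$ is the $\mu$-center for $\mu=1$;
3. every two-party method with messages of $m^C$ bits that, on each problem of the family, estimates the optimal value within $\epsilon$ with probability at least $2/3$ uses in the worst case at least
$$m^{-\eta}\min\Big\{m,\ \sqrt m\,\log\frac n\epsilon\Big\}\tag{15}$$
rounds.

*Proof.* We may assume $\eta<1/2$. Implied constants depend only on $\eta$ and $C$, and $m$ is large.

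*Parameters.* Choose $h$ with $3/(2h+3)<\eta/2$, and put $k=(C+6)(2h+4)$. Let $q$ be the largest prime not exceeding $(m/6)^{1/(2h+3)}$, and let $r=\lfloor q/(4K^{h+1})\rfloor$. By Bertrand's postulate,
$$H=\Theta\big(m^{h/(2h+3)}\big),\qquad M\ge m^{C+6},\qquad 5q^{2h+3}+1\le m.$$
Take
$$E=\min\Big\{H,\ 1+\Big\lfloor\frac{\log(1/\epsilon)}{2\log(6H)}\Big\rfloor\Big\},$$
so that $(6H)^{2-2E}\ge\epsilon$ and $T\le H^2\le m$.

Our family consists of the problems (13), scaled to integers, for all choices of the tables. We have $M\le n\le TM^{h+1}+m+1\le m^{C'}$ for a suitable $C'$. In particular $n\ge2U$, and the hypothesis of Lemma 2.2 also holds. Items 1 and 2 follow from Section 2.3.

Place first the columns of the variables $\lambda_j(\sigma)$ with $j+1$ odd, and give them to party 1. Party 2 receives the others.

*Reduction.* Suppose that a method as in item 3 uses at most $R$ rounds, and give the parties the tables of $Q_{[T]}$. Each party can build its own columns, except for the last column $b-\bar Ae$. To obtain it, party 1 sends the sum of its columns in one preliminary round. Since $E\le\sqrt m$, this takes $O(m^{3/2}\log m)\le m^C$ bits.

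The parties then run the method. In one final round they announce whether the estimate is at most $U+\epsilon$. By Lemma 2.2 and Corollary 2.7, this decides acceptance with probability at least $0.99\cdot\frac23=0.66$. Some fixed value of the random bits does at least as well.

If $2R+4\le T-1$, we can apply Lemma 3.1 with $B\le m^{C+1}$. It bounds the success probability by $1/2+O(m^{-1/2})$, a contradiction. Hence $R\ge T/2-2$.

Since $\log n=O(\log m)$, our choice of $E$ gives
$$T=EH=\Omega\Big(\min\Big\{H^2,\ \frac{H\log(n/\epsilon)}{\log m}\Big\}\Big).$$
Together with $H\ge m^{1/2-\eta/4}$, this proves (15) for large $m$, uniformly in $\epsilon$. ∎

## 4. Consequences for interior point methods

**Corollary 4.1.** On the family of Theorem 3.2, every instance of Algorithm 1 that estimates the optimal value within $\epsilon$ with probability at least $2/3$ needs (15) sweeps in the worst case. The same holds for the number of passes of a streaming algorithm that has $m^C$ bits of memory and reads the constraints of $(D)$ in order.

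*Proof.* A pass is a sweep that leaves the records unchanged, and one round simulates one sweep. ∎

Consider now the generic primal-dual algorithm of [5, 9], with any kernel function. Suppose that it is implemented with numbers of at most $m^{C-3}$ bits, where $C\ge4$, and that record $i$ holds $x_i$ and $s_i$.

One sweep forms (2). The log then determines $\Delta y$, and each column computes its own $\Delta x_i$ and $\Delta s_i$. A value of $\Psi(v)$, a value of $\|\nabla\Psi(v)\|$ and a ratio test each cost one more sweep. So an iteration with the default or the practical step size of [9] costs $O(1)$ sweeps, and a line search adds one sweep per trial. Once the duality gap is at most $\epsilon$, the number $b^Ty$ is a valid estimate.

Since $\eta$ is arbitrary, the bound (15) therefore holds for the number of *iterations* of every correct column-wise IPM that uses $m^{o(1)}$ sweeps per iteration. The kernel may vary with the coordinate and the iteration. Adaptive weights, correctors, separate primal and dual steps, and infeasible iterates are all allowed.

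In particular, suppose that such a method makes $O(\log(n/\epsilon))$ barrier updates and that $\log(n/\epsilon)\le\sqrt m$. Then on some problem it needs at least $m^{1/2-\eta}$ inner iterations per update on average.

The construction also applies to general barriers. Path-following with a $\vartheta$-self-concordant barrier takes $O(\sqrt\vartheta\log(\vartheta/\epsilon))$ Newton steps from a well-centered start [17]. The next result shows that, for finite-precision oracles, this is nearly optimal when $\log\vartheta\le\log(1/\epsilon)\le\sqrt\vartheta$.

**Corollary 4.2.** Fix $\eta>0$ and an integer $C\ge2$. For all large $m$ and all $0<\epsilon\le1/m$, there are a vector $g\in\{-1,0,1\}^m$ and a family of polytopes $Y\subset\mathbb R^m$, each with a $2m$-self-concordant barrier $F$, with the following properties.

1. All the polytopes lie in the unit simplex and contain a common ball of radius $1/(16m^2)$.
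2. Suppose that in each round a randomized algorithm queries up to $m^C$ rational points, each of encoding length at most $m^C$. It learns which are interior to $Y$. At those it receives $F$, $\nabla F$ and $\nabla^2F$, with arbitrary errors of at most $2^{-m^C}$ per entry. If it estimates $\min_Yg^Ty$ within $\epsilon$ with probability at least $2/3$ for every $Y$ and all such errors, then it needs $m^{-\eta}\min\{m,\sqrt m\log(1/\epsilon)\}$ rounds in the worst case.

*Proof.* Choose $h,k,q,r$ as in Theorem 3.2, with $C$ replaced by a larger constant $C_1$ specified below.Let $E=\min\{H,\lfloor\log(1/(2\epsilon))/(2\log(6H))\rfloor\}$. Then $E\ge1$ because $72H^2\le m$, and $(6H)^{-2E}\ge2\epsilon$. Pad $G$ to $m$ rows and put
$$Y=\{y\ge0:\ e^Ty\le1,\ G^Ty\ge0\}.$$
By LO duality,
$$-\min_Yg^Ty=\min\{\delta\ge0:\ G\lambda\le g+\delta e,\ \lambda\ge0\}.$$
For a separated path, this is $0$ in the accepted case and exceeds $2\epsilon$ otherwise.

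Let $y^0$ equal $1/(4m)$ on the rows (5) and $1/(16m^2)$ elsewhere. Each column of $G$ has one entry $1$ in the rows (5), zeros in the rest of those rows, and all entries in $[-1,1]$. Hence every $y$ with $\|y-y^0\|_\infty\le1/(16m^2)$ lies in $Y$, which gives item 1.

Write $Y=Y_1\cap Y_2$, where $Y_i$ is cut from the simplex by the columns of party $i$. The universal barrier of a convex body in $\mathbb R^m$, the logarithm of the volume of its polar about the given point, is $m$-self-concordant [14]. Let $F$ be the sum of the universal barriers of $Y_1$ and $Y_2$. Each party can evaluate its own summand.

The entries of $G$ have a common denominator at most $2^m$. So a queried interior point has distance $\rho\ge2^{-m^{C+1}}$ from the boundary of $Y_i$. At that point the barrier and its first two derivatives are bounded by $(m/\rho)^{O(1)}$, by the definition of the barrier and [17, Section 2.3].

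Thus one round with messages of $m^{C_1}$ bits answers a round of queries, where $C_1$ depends only on $C$. Lemma 3.1 completes the proof as in Theorem 3.2. ∎

Table 1 places the new bound beside earlier ones.

**Table 1.** Upper and lower bounds on the number of iterations.

| Methods | Bound | Ref. |
|---|---|---|
| Large update, hyperbolic kernel | $O(\sqrt n\log n\log(n/\epsilon))$ | [9] |
| Weighted path-following | $\tilde O(\sqrt m\log(n/\epsilon))$ | [13, 15] |
| Sampling and reweighting | $O(m\log n)$ expected | [7] |
| A class of long-step primal-dual methods | $\Omega(n^{1/3})$ | [21] |
| Methods following the logarithmic central path closely | $n^{1/2-o(1)}$ at least | [8] |
| All column-wise methods with $m^{o(1)}$ sweeps per iteration, $n=m^{O(1)}$ | $m^{-\eta}\min\{m,\sqrt m\log(n/\epsilon)\}$ at least | New |

### Comments

- The bound is in terms of $m$, and $n$ is a large power of $m$ depending on $\eta$ and $C$. It does not show that $\sqrt n$ iterations are necessary. For unweighted path-following, [8] gives a bound that is stronger in terms of $n$.
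- A limit on precision is necessary in this model, since a single real number could encode all the tables.
- The method of Jiang, Kyng and Zöcklein [10] has only $O(\log(n/\epsilon))$ outer iterations. There is no conflict, because each of them solves a nonlinear system by many dependent coordinate steps.
- We report no numerical tests. The result is asymptotic, and its instances are too large to run.

## 5. Conclusions and remarks

We have shown that, for finite-precision column-wise methods on problems with polynomially many variables, the bound $\min\{m,\sqrt m\log(n/\epsilon)\}$ cannot be improved by any power of $m$. Both the square root and its product with the number of digits are necessary. Within this class, no choice of kernel function, weights or step size can turn the nearly constant iteration counts observed in [9] into a worst-case guarantee.

Our argument leaves open whether the factor $m^\eta$ can be replaced by a power of $\log n$, and how small $n$ can be made relative to $m$.
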